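# Auditing the Bootstrap in Fairness Audits: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an auditor learns from seeing that the bootstrap distribution of the FaiTH statistic is Gaussian. We construct an audit on three points whose limiting bootstrap distribution is always within $\eta$ of a Gaussian, yet whose one-sided confidence bounds exceed their nominal error rate by order $\eta^{1/3}$. With $r$ transportation budgets, the excess is of order $\min\{1,(r^2\eta)^{1/3}\}$. We prove that no audit does worse, whatever the size of the sample space, even if the auditor checks only the skewness. The proof rests on an inequality for convex functions of Gaussian vectors. It implies that every norm of a centered Gaussian vector in $\mathbb R^r$ has skewness at least $1/\sqrt{2r}$, and this constant is optimal.

## 1 Introduction

An audit of a machine learning (ML) model can end in an accusation of discrimination or in a certificate of fairness. Either conclusion needs a known error rate. Xue, Yurochkin and Sun (2020) measure individual unfairness by the largest increase in risk that an auditor can cause by moving people to similar points of the sample space. Its empirical version is the FaiTH statistic. This statistic is not a differentiable function of the data, so Efron's bootstrap can fail, and they calibrate it with non-standard bootstraps that need a tuning parameter.

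They also point to a simpler route. Efron's bootstrap is consistent at generic populations, and they suggest detecting its failure by checking whether the bootstrap distribution is Gaussian. They attach no guarantee to this check. An auditor who sees a nearly Gaussian histogram therefore does not know how far to trust it.

We determine how far the suggestion can be taken. Suppose the bootstrap distribution has a Gaussian shape up to tolerance $\eta$, and the audit has $r$ transportation budgets. The original audit has $r=1$. Our findings are:

1. The check *misses errors much larger than its tolerance*. A one-sided bound can exceed its nominal error rate by order $\min\{1,(r^2\eta)^{1/3}\}$, even if Gaussianity is verified in $\chi^2$-divergence.
2. The check is nevertheless *uniformly sound*. The probability that it passes and the bound is wrong exceeds the nominal rate by at most this order, including at populations near a point of non-differentiability.
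3. *Skewness is enough.* Checking the rest of the shape improves the guarantee by at most a constant factor.

The last two findings hold for every convex or concave Lipschitz function of a Gaussian mean. They come from a sharp lower bound on the third cumulant of a convex function of a Gaussian vector.

### 1.1 Related work

Dümbgen (1993) identified the random limit of Efron's bootstrap for directionally differentiable functionals. Fang and Santos (2019) showed that, with Gaussian limits, consistency is equivalent to differentiability. Maity et al. (2021) avoid the issue in fairness audits by changing the statistic.

Diagnosing the bootstrap from its own output goes back at least to Beran (1997). Andrews and Shapiro (2024) compare the bootstrap distribution with a Gaussian to assess an approximation to a Bayesian posterior. Cavaliere, Fanelli and Georgiev (2025) use such a comparison as a specification test, and Junare (2026) uses one to test identification. We ask instead for the worst error rate that a given tolerance leaves undetected. We know of no earlier sharp answer.

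It is known that a convex function $g$ of a Gaussian vector has nonnegative skewness. This follows from Ehrhard (1983) and van Zwet (1964). It also follows from the convexity of $\lambda^{-1}\log\mathbb Ee^{\lambda g}$, proved by Chen (2023). Our identity (8) is the second-order term at $\lambda=0$ in the formula of Boué and Dupuis (1998) for that function. As we recall, the idea of proving Chen's theorem from this formula is van Handel's. The quantitative bounds in Theorem 4.3 are, to our knowledge, new. We also use Stein's method with Gaussian integration by parts, in the manner of Chatterjee (2009) and Nourdin and Peccati (2009).

## 2 The auditor's check

Consider a sample space with $K$ points and a vector $l\in\mathbb R_+^K$ of losses. Let $C^{(1)},\dots,C^{(r)}$ be nonnegative cost matrices with budgets $\varepsilon_j\ge0$, and let $D\in\{0,1\}^{K\times K}$ mark the forbidden moves. All these matrices have zero diagonal. The audit value of a probability vector $f$ is

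$$
\psi(f)=\max_{\Pi\ge0}\Big\{l^\top(\Pi^\top\mathbf 1-f):\ \Pi\mathbf 1=f,\ \langle D,\Pi\rangle=0,\ \langle C^{(j)},\Pi\rangle\le\varepsilon_j\ \ (j\le r)\Big\}.
$$

The case $r=1$ is the problem of Xue et al. Larger $r$ covers an auditor who respects several similarity functions or keeps a separate budget for each subgroup.

Let $f_n$ be the empirical distribution of $n$ independent draws from $f_\star$, and put $T_n=\sqrt n\{\psi(f_n)-\psi(f_\star)\}$. The *bootstrap distribution* is the conditional law of $\sqrt n\{\psi(f_n^*)-\psi(f_n)\}$, where $nf_n^*\sim\operatorname{Multinomial}(n;f_n)$. Write $c_q^*$ for its $q$-quantile and $S_n$ for its skewness, with $S_n=\infty$ if its variance is zero.

Fix $\alpha\in(0,1/2)$. The bootstrap gives a lower confidence bound $\psi(f_n)-c^*_{1-\alpha}/\sqrt n$ and an upper confidence bound $\psi(f_n)-c^*_\alpha/\sqrt n$. They fail, respectively, on the events

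$$
\text{false alarm: } T_n>c^*_{1-\alpha},\qquad\qquad \text{false certificate: } T_n<c^*_\alpha .
$$

**Definition 2.1.** The bootstrap *passes the check at tolerance $\eta>0$* if $|S_n|\le\eta$.

Like a normal quantile plot, this check examines shape and ignores location and scale. It is a weak check. If $\mathcal N$ is the Gaussian with the same mean and variance as a law $\mathcal B$, then Cauchy–Schwarz with the third Hermite polynomial gives

$$
|\operatorname{skewness}(\mathcal B)|\le\sqrt{6\,\chi^2(\mathcal B\,\|\,\mathcal N)}. \tag{1}
$$

Our examples make the right side small. Our guarantees assume only that the left side is small.

**Mathematical preliminaries.** Throughout, $Z$ is a standard Gaussian vector, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha)$. A function $g:\mathbb R^d\to\mathbb R$ has *rank at most $r$* if it is a linear function plus a function of $r$ linear forms.

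In the *Gaussian model* for a nonconstant Lipschitz $g$, we observe $X\sim\mathcal N(\theta,I_d)$ and put $T=g(X)-g(\theta)$. The bootstrap distribution $\mathcal B_x$ is the law of $g(x+Z)-g(x)$. It has quantiles $c_q(x)$ and skewness $S(x)$.

The next proposition is a version of Dümbgen's limit. It shows that the rank is bounded by the number of budgets, whatever $K$ is.

**Proposition 2.2.** *Fix an audit with $r$ budgets. Let $f_\star$ vary arbitrarily with $n$, subject to $\liminf\operatorname{Var}(T_n)>0$. Every subsequence has a further subsequence along which*

$$
(T_n,c^*_\alpha,c^*_{1-\alpha},S_n)\xrightarrow{d}(T,c_\alpha(X),c_{1-\alpha}(X),S(X)),
$$

*and the bootstrap distribution converges jointly to $\mathcal B_X$. The limit is the Gaussian model for a nonconstant, concave, Lipschitz function of rank at most $r$.*

## 3 Audits that pass the check and fail

### 3.1 The construction

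Take three individuals $0,1,2$ with the same label. The classifier errs only on individual $2$, so the 0-1 loss is $l=(0,0,1)$. Individuals $0$ and $2$ differ only in a protected attribute and are at distance zero. Individual $1$ is at distance one from both. With budget $p\in(0,1/4]$, the audit value is

$$
\psi_1(f)=f(0)+\min\{f(1),p\}=\frac{1+p}{2}+\frac{f(0)-f(2)}2-\frac{|f(1)-p|}2. \tag{2}
$$

For a fixed $\mu\ge0$, take the population

$$
\Big(\frac{1-p}2,\ p+\mu_n,\ \frac{1-p}2-\mu_n\Big),\qquad \mu_n=\mu\sqrt{\frac{p(1-p)}n}.
$$

Its audit value is $(1+p)/2$. When $\mu=0$, the population does not depend on $n$.

For general $r$, take the product population on $\{0,1,2\}^r$. The loss is the average of the coordinate losses. The $j$-th cost is the cost in coordinate $j$, and every budget is $p$. Define

$$
t=\sqrt{rp},\qquad \beta(y)=\mathbb E|y+Z_1|-|y|,\qquad m(\mu)=2\beta(\mu)-\sqrt2\,\beta(\mu/\sqrt2).
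$$

Then $m(0)=(2-\sqrt2)\sqrt{2/\pi}>0$. Since $\beta(y)\sim2\phi(y)/y^2$ as $y\to\infty$, we have $m(\mu)<0$ for large $\mu$.

### 3.2 The error that the check misses

**Theorem 3.1 (A nearly Gaussian bootstrap that fails).** *For this audit, the convergence in Proposition 2.2 holds along the full sequence, and the limit has the following properties.*

*(a) Let $\mathcal N_x$ be the Gaussian with the mean and variance of $\mathcal B_x$. There is a universal $C$ such that, for every $x$,*

$$
\chi^2(\mathcal B_x\,\|\,\mathcal N_x)^{1/2}\le Ct^3/r^2 .
$$

*(b) With implied constants depending only on $\alpha$,*

$$
\mathbb P\{T<c_\alpha(X)\}=\Phi(-z+t\,m(\mu))+O(t^2/r),
$$

$$
\mathbb P\{T>c_{1-\alpha}(X)\}=\Phi(-z-t\,m(\mu))+O(t^2/r).
$$

The mechanism is visible in (2). The kink is asymptotically independent of the linear term. It changes the mean at first order, the variance at second order, and the shape only at third order.

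**Corollary 3.2 (Lower bound).** *There is $a_\alpha>0$ with the following property. For every $r\ge1$ and $\eta>0$, there are an audit with $r$ budgets and a fixed population such that $\chi^2(\mathcal B_x\|\mathcal N_x)\le\eta^2$ for all $x$, $\mathbb P(|S_n|\le\eta)\to1$, and*

$$
\liminf_{n\to\infty}\mathbb P(|S_n|\le\eta,\ \text{false certificate})\ge\alpha+a_\alpha\min\{1,(r^2\eta)^{1/3}\}.
$$

*The same holds for false alarms along a sequence of populations with a common audit value. If $r\to\infty$ and $r^2\eta\to\infty$, either limiting error probability can be made to tend to one.*

The example also limits tests based on simulated replicates. By (a) and Pinsker's inequality, $B$ independent draws from $\mathcal B_x$ are within $C\sqrt B\,t^3/r^2$ in total variation of a Gaussian sample. So any test of normality with unspecified mean and variance needs $B\gtrsim r^4/t^6$ replicates to detect a small excess error of order $t$. On three points, halving the error to be detected multiplies this lower bound by 64.

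## 4 What the check guarantees

In this section we show that the examples above are the worst possible, up to a constant.

### 4.1 The cube-root law

**Theorem 4.1 (Error rate after the check).** *Let $g:\mathbb R^d\to\mathbb R$ be nonconstant, Lipschitz, convex or concave, and of rank at most $r$. For every $\theta$ and $\eta>0$, each of*

$$
\mathbb P\{|S(X)|\le\eta,\ T\ge c_{1-\alpha}(X)\}\quad\text{and}\quad \mathbb P\{|S(X)|\le\eta,\ T\le c_\alpha(X)\}
$$

*is at most $\alpha+C_\alpha(r^2\eta)^{1/3}$, where $C_\alpha$ depends only on $\alpha$.*

The constant does not depend on $d$, on $\theta$, or on the Lipschitz constant. The check uses only the one data set that the auditor has.

**Corollary 4.2 (Uniform guarantee for audits).** *For every audit with $r$ budgets and every $\sigma_0>0$,*

$$
\limsup_{n\to\infty}\ \sup_{f_\star:\ \operatorname{Var}(T_n)\ge\sigma_0^2}\mathbb P_{f_\star}(|S_n|\le\eta,\ \text{false certificate})\le\alpha+C_\alpha(r^2\eta)^{1/3}.
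$$

*The same bound holds for false alarms.*

Corollaries 3.2 and 4.2 match in both $r$ and $\eta$. For the original FaiTH statistic, the worst undetected excess error is of order $\eta^{1/3}$ for $\eta\le1$.

### 4.2 Skewness of convex functions of a Gaussian vector

Write $P_tg(x)=\mathbb Eg(x+\sqrt tZ)$, and let $\Delta$ be the Laplacian.

**Theorem 4.3 (Skewness inequality).** *Let $g$ be convex, Lipschitz, and of rank at most $r$. Put*

$$
\kappa=\mathbb E\{g(Z)-\mathbb Eg(Z)\}^3,\qquad N=\min_{L\text{ affine}}\|g(Z)-L(Z)\|_2,\qquad b=\Delta P_1g .
$$

*Then*

$$
\kappa\ge\frac{N^3}{\sqrt{2r}}, \tag{3}
$$

$$
b(h)\le4\,(4r^2\kappa)^{1/3}e^{|h|^2/3}\quad\text{for all }h\in\mathbb R^d. \tag{4}
$$

*For the Euclidean norm on $\mathbb R^r$, the ratio of the two sides of (3) tends to one as $r\to\infty$.*

If $g$ is even, $N$ is the standard deviation of $g(Z)$. Thus a nonconstant even $g$, and in particular a norm on $\mathbb R^r$, has skewness at least $1/\sqrt{2r}$.

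### 4.3 Proof sketch of Theorem 4.1

Where the check passes, Theorem 4.3 shows that $g$ is nearly affine on the scale of the noise. The bootstrap quantiles are then close to those of a centered Gaussian. It remains to control the sampling distribution of $T$, which the auditor never sees.

We may assume that the check passes with probability at least $\alpha$. By Gaussian isoperimetry, the distance from $X$ to the passing set then has a Gaussian tail. The factor $e^{|h|^2/3}$ in (4) is integrable against this tail, so the curvature is small on average outside a rare event. Stein's method turns this into a tail bound for the studentized statistic.

## 5 Summary and discussion

We found the exact order of the one-sided error that a Gaussian-looking bootstrap distribution can hide. To hold the excess error to a small level $e$, a tolerance of order $e^3/r^2$ is necessary and sufficient.

Our lower bound concerns checks of shape. At $\mu=0$, the standardized bootstrap mean in our examples is typically of order $t$. Auditors should therefore also check that the bootstrap distribution is centered at zero. We have not determined the optimal guarantee for that stronger check.

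For equal-tailed two-sided intervals, Theorem 4.1 applies to each tail, and coverage can tend to zero when $r$ and $r^2\eta$ grow. When $r^2\eta$ is small, the errors in the two tails of our examples cancel to first order, and we leave the exact two-sided exponent open.

# Supplementary Materials

## A Proofs

We use three classical facts about the standard Gaussian measure $\gamma$.

- **(E)** (Ehrhard, 1983.) If convex sets satisfy $\gamma(A_i)\ge\Phi(t_i)$ for $i=1,2$, then $\gamma(\lambda A_1+(1-\lambda)A_2)\ge\Phi(\lambda t_1+(1-\lambda)t_2)$ for $\lambda\in[0,1]$.
- **(I)** (Sudakov–Tsirelson; Borell, 1975.) If $\gamma(A)\ge\Phi(-z)$, then $\mathbb P\{\operatorname{dist}(Z,A)>t\}\le\Phi(z-t)$ for $t\ge0$.
- **(C)** (Boucheron et al., 2013, Theorem 5.5.) A centered 1-Lipschitz function $\xi$ of $Z$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$.

Applying (E) to sublevel sets shows that $t\mapsto c_{\Phi(t)}(x)$ is convex when $g$ is convex. Hence $q\mapsto c_q(x)$ is continuous on $(0,1)$ when $g$ is convex or concave.

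### A.1 Proof of the result in Section 2

*Proof of Proposition 2.2.* Linear programming duality gives

$$
\psi(f)=\min_{\nu\in\mathbb R_+^r}\{\nu^\top\varepsilon+f^\top w(\nu)\},\qquad w_i(\nu)=\max_{k:D_{ik}=0}\Big\{l_k-l_i-\sum_j\nu_jC^{(j)}_{ik}\Big\}.
$$

The dual polyhedron $\{(\nu,w):\nu\ge0,\ w\ge w(\nu)\}$ lies in the nonnegative orthant and does not depend on $f$. We may therefore restrict the minimum to the finite set $\mathcal V$ of $\nu$-components of its vertices. This also extends $\psi$ to $\mathbb R^K$.

Pass to a subsequence along which $f_\star\to f_\infty$ and, for every $\nu\in\mathcal V$,

$$
\sqrt n\{\nu^\top\varepsilon+f_\star^\top w(\nu)-\psi(f_\star)\}\to e_\nu\in[0,\infty].
$$

At least one $e_\nu$ is zero. The functions $\Psi_n(h)=\sqrt n\{\psi(f_\star+h/\sqrt n)-\psi(f_\star)\}$ share a Lipschitz constant. They converge locally uniformly to $\Psi(h)=\min_\nu\{e_\nu+w(\nu)^\top h\}$. Put $\Sigma=\operatorname{diag}(f_\infty)-f_\infty f_\infty^\top$ and $g(x)=\Psi(\Sigma^{1/2}x)$.

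We bound the rank of $g$. Let $\Lambda\subset\mathbb R_+^r$ be the convex set of dual minimizers at $f_\infty$. It contains every $\nu$ with $e_\nu<\infty$. On $\Lambda$, the function $f_\infty^\top w(\nu)=\psi(f_\infty)-\nu^\top\varepsilon$ is affine. Each $w_i$ is convex, so $w_i$ is affine on $\Lambda$ whenever $f_\infty(i)>0$. The matrix $\Sigma^{1/2}$ annihilates the other coordinates. Thus the slopes $\Sigma^{1/2}w(\nu)$, $\nu\in\Lambda$, lie in an affine space of dimension at most $r$, and $g$ has rank at most $r$.

By the Lindeberg theorem, $h_n=\sqrt n(f_n-f_\star)$ converges in law to $\Sigma^{1/2}X$ with $X\sim\mathcal N(0,I)$. Its fourth moments are bounded. So $\operatorname{Var}g(X)=\lim\operatorname{Var}(T_n)>0$, and $g$ is nonconstant.

By Skorokhod's representation, we may take the convergence of $h_n$ to be almost sure. Conditionally on the data, $h_n^*=\sqrt n(f_n^*-f_n)$ converges in law to $\Sigma^{1/2}Z$, again with bounded fourth moments. Hence the conditional law of $\Psi_n(h_n+h_n^*)-\Psi_n(h_n)$ converges to $\mathcal B_X$, together with its first three moments. The quantiles converge because the limiting quantile function is continuous. $\square$

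### A.2 Proofs of the results in Section 3

*Proof of Theorem 3.1.* The value of the product audit is the average of $\psi_1$ over the $r$ marginals. Indeed, a feasible plan induces a feasible plan in each coordinate, and optimal coordinate plans can be applied simultaneously.

Under the limiting population, $\mathbf 1_{\{0\}}-\mathbf 1_{\{2\}}$ and $\mathbf 1_{\{1\}}$ are uncorrelated, with variances $1-p$ and $p(1-p)$. Different coordinates are independent. By (2) and the preceding proof, the limit is, up to a positive scale factor, the Gaussian model with

$$
g(x)=x_0-a\sum_{j=1}^r|x_j|,\qquad a=\sqrt{p/r}=t/r,\qquad\theta=(0,\mu,\dots,\mu).
$$

Thus $\mathcal B_x$ is the law of

$$
Z_0-a\sum_j\beta(x_j)+\Xi,\qquad \Xi=a\sum_j\xi_j,\qquad \xi_j=\mathbb E|x_j+Z_j|-|x_j+Z_j|. \tag{5}
$$

The $\xi_j$ are independent and satisfy (C). In particular, $\operatorname{Var}\Xi\le ra^2=p\le1/4$.

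*(a)* Let $\xi_j'$ be independent centered Gaussians with the same variances as the $\xi_j$, and put $\Xi'=a\sum_j\xi_j'$. For $w\in\mathbb C$, both $|\mathbb Ee^{wa\xi_j}|$ and $|\mathbb Ee^{wa\xi_j'}|$ are at most $e^{a^2|w|^2/2}$. The first two moments agree, so Taylor's theorem, Cauchy–Schwarz and (C) give

$$
|\mathbb Ee^{wa\xi_j}-\mathbb Ee^{wa\xi_j'}|\le Ca^3|w|^3e^{a^2|w|^2}.
$$

Replacing one factor at a time yields

$$
|\mathbb Ee^{w\Xi}-\mathbb Ee^{w\Xi'}|\le Cra^3|w|^3e^{|w|^2/4}. \tag{6}
$$

Let $q$ and $\tilde q$ be the densities of $Z_0+\Xi$ and $Z_0+\Xi'$. Then $\tilde q\ge\phi/2$. Since $\mathbb Ee^{\Xi^2/2}<\infty$, the Hermite expansion $q/\phi=\sum_k\mathbb E[\Xi^k]\operatorname{He}_k/k!$ holds in $L^2(\phi)$, and likewise for $\tilde q$. Therefore

$$
\chi^2(\mathcal B_x\|\mathcal N_x)\le2\sum_k\frac{(\mathbb E\Xi^k-\mathbb E\Xi'^k)^2}{k!}
=\frac2\pi\int_{\mathbb C}|\mathbb Ee^{w\Xi}-\mathbb Ee^{w\Xi'}|^2e^{-|w|^2}\,d^2w .
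$$

By (6), this is at most $Cr^2a^6=Ct^6/r^4$.

*(b)* We may assume $p\le\alpha/2$, since otherwise the claim is trivial. Let $F_X$ be the distribution function of $\mathcal B_X$. It is continuous and strictly increasing, so the two events are $\{F_X(T)<\alpha\}$ and $\{F_X(T)>1-\alpha\}$. Put

$$
V=X_0-Q,\qquad Q=a\sum_j\{|X_j|-\mu-\beta(X_j)\}.
$$

By (5), $F_X(T)=\mathbb E[\Phi(V-\Xi)\mid X]$. We have $\mathbb E|X_j|-\mu=\beta(\mu)$ and $\mathbb E\beta(X_j)=\sqrt2\beta(\mu/\sqrt2)-\beta(\mu)$, so $\mathbb EQ=t\,m(\mu)$. Each term in braces is 3-Lipschitz in $X_j$, so $\operatorname{Var}Q\le9p$.

Now $X_0$ is independent of $Q$, and $|\phi'|\le1/4$. Second-order Taylor expansions of $\Phi$ give

$$
|F_X(T)-\Phi(V)|\le p/8,\qquad \sup_y|\mathbb P(V\le y)-\Phi(y+t\,m(\mu))|\le9p/8. \tag{7}
$$

Both formulas follow from (7), because $\Phi^{-1}(\alpha\pm p/8)=-z+O(p)$ and $p=t^2/r$. $\square$

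*Proof of Corollary 3.2.* For false certificates take $\mu=0$. For false alarms fix $\mu$ with $m(\mu)<0$. Set $t=c\min\{1,(r^2\eta)^{1/3}\}$ and $p=t^2/r$, where $c\le1/2$ depends only on $\alpha$.

For small $c$, Theorem 3.1(a) and (1) give $\chi^2\le\eta^2$ and $|S(x)|\le\eta/2$ for all $x$. Hence $\mathbb P(|S_n|\le\eta)\to1$. By part (b), the limiting excess error is $\phi(z)|m(\mu)|t+O(t^2)$. For small $c$, this is at least half its first term. The portmanteau theorem for open sets gives the displayed bound.

For the last assertion, let $t\to\infty$ so slowly that $t^2/r\to0$ and $t^3/(r^2\eta)\to0$. $\square$

### A.3 Proofs of the results in Section 4

*Proof of Theorem 4.3.* As $\epsilon\downarrow0$, the functions $P_\epsilon g$ converge uniformly to $g$ and keep its convexity and rank bound. The quantities $\kappa$, $N$ and $b(h)=\mathbb E[(|Z|^2-d)g(h+Z)]$ are continuous under uniform convergence. We may thus assume that $g$ is smooth, with bounded derivatives of all positive orders.

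Let $W$ be a standard Brownian motion in $\mathbb R^d$, with filtration $(\mathcal F_t)$. Define

$$
M_t=P_{1-t}g(W_t),\quad v_t=\nabla P_{1-t}g(W_t),\quad H_t=\nabla^2P_{1-t}g(W_t),\quad U_t=\int_0^tv_u\,du .
$$

The first three processes are martingales, with $dM_t=v_t^\top dW_t$ and $dv_t=H_t\,dW_t$. Each $H_t$ is positive semidefinite of rank at most $r$. So $(\operatorname{tr}H_t)^2\le r\|H_t\|^2$, where $\|\cdot\|$ is the Frobenius norm.

*Step 1: an identity for $\kappa$.* Itô's formula gives $\kappa=3\int_0^1\mathbb E[(M_t-M_0)|v_t|^2]\,dt$. For smooth $F$ with bounded gradient,

$$
F(W_t)=\mathbb EF(W_t)+\int_0^t\mathbb E[\nabla F(W_t)\mid\mathcal F_u]^\top dW_u .
$$

The Itô isometry then gives $\mathbb E[(M_t-M_0)F(W_t)]=\mathbb E[U_t^\top\nabla F(W_t)]$. Take $F=|\nabla P_{1-t}g|^2$, for which $\nabla F(W_t)=2H_tv_t$. Since $H_t=\mathbb E[H_1\mid\mathcal F_t]$, we obtain

$$
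\kappa=6\int_0^1\mathbb E[U_t^\top H_1v_t]\,dt=3\,\mathbb E[U_1^\top H_1U_1]. \tag{8}
$$

*Step 2: a test vector independent of the endpoint.* Fix $s\in[0,1)$. Let $A(t)=(t-s)_+(1-t)$ and $V=\int_s^1A'(t)\,dW_t$. Then

$$
\operatorname{Cov}(V)=\tfrac13(1-s)^3I,\qquad \operatorname{Cov}(V,W_t)=A(t)I .
$$

In particular, $V$ is independent of $(W_s,W_1)$. Let $\lambda\ge0$ be a bounded function of $W_s$. Gaussian integration by parts in $V$ differentiates only $v_t$ below, and gives

$$
\mathbb E[\lambda V^\top H_1v_t]=A(t)\,\mathbb E[\lambda\operatorname{tr}(H_1H_t)]=A(t)\,\mathbb E[\lambda\|H_t\|^2].
$$

Expand $\mathbb E[(U_1-\lambda V)^\top H_1(U_1-\lambda V)]\ge0$ and use (8). The result is

$$
\kappa\ge6\int_s^1A(t)\,\mathbb E[\lambda\|H_t\|^2]\,dt-(1-s)^3\,\mathbb E[\lambda^2\operatorname{tr}H_s]. \tag{9}
$$

*Step 3: proof of (3).* The function $e(t)=\mathbb E\|H_t\|^2$ is nondecreasing, and

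$$
N^2=\int_0^1\mathbb E|v_t-v_0|^2dt=\int_0^1(1-t)e(t)\,dt\ge\frac{e(0)}2\ge\frac{b(0)^2}{2r}.
$$

The density $2(1-t)$ on $[0,1]$ has mean $1/3$. By Chebyshev's association inequality, $\int_0^1t(1-t)e(t)\,dt\ge N^2/3$. With $s=0$ and constant $\lambda$, (9) gives

$$
\kappa\ge2\lambda N^2-\lambda^2b(0)\ge2\lambda N^2-\lambda^2\sqrt{2r}\,N .
$$

Taking $\lambda=N/\sqrt{2r}$ proves (3).

*Step 4: proof of (4).* Let $\tau=\operatorname{tr}H_s$. For $t\ge s$, we have $\mathbb E[\|H_t\|^2\mid\mathcal F_s]\ge\tau^2/r$. Also $\int_s^1A=(1-s)^3/6$. Taking $\lambda=\tau/(2r)$ in (9) gives

$$
\kappa\ge\frac{(1-s)^3}{4r^2}\,\mathbb E\tau^3 .
$$

For $s>0$, a Gaussian change of measure and Hölder's inequality give

$$
b(h)=\mathbb E\big[\tau\,e^{h^\top W_s/s-|h|^2/(2s)}\big]\le\|\tau\|_3\,e^{|h|^2/(4s)} .
$$

Setting $s=3/4$ proves (4).

*Step 5: sharpness.* For $g(x)=|x|$ on $\mathbb R^r$, put $u=\mathbb E|Z|$. Then $N^2=r-u^2$ and $\mathbb E|Z|^3=(r+1)u$, so $\kappa=u(1-2N^2)$. Stirling's series gives $u^2=r-\frac12+\frac1{8r}+O(r^{-2})$. Both sides of (3) are therefore asymptotic to $1/(4\sqrt r)$. $\square$

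*Proof of Theorem 4.1.* Negating $g$ exchanges the two events, because the quantile functions are continuous. So assume that $g$ is convex, and translate so that $\theta=0$.

Put $\rho=(r^2\eta)^{1/3}$, and let $\mathcal A=\{x:|S(x)|\le\eta\}$, a closed set. Below, $C$ denotes constants that depend only on $\alpha$. We may assume that $\gamma(\mathcal A)\ge\alpha$ and that $\rho$ is below any fixed threshold depending on $\alpha$. Otherwise the claim is trivial.

Let $G=P_1g$, $v=\nabla G$ and $b=\Delta G$. Convexity gives, almost surely,

$$
g(y)\ge g(x+Z)+\nabla g(x+Z)^\top(y-x-Z).
$$

Take expectations at $y=x$ and at $y=0$, using $\mathbb E[Z^\top\nabla g(x+Z)]=b(x)$. Together with Jensen's inequality, this yields

$$
0\le G(x)-g(x)\le b(x),\qquad G(x)-g(0)\le v(x)^\top x+b(x). \tag{10}
$$

*Step 1: the bootstrap quantiles.* Fix $x\in\mathcal A$ and apply Theorem 4.3 to $g(x+\cdot)$. The variance of $\mathcal B_x$ is $\sigma^2=|v(x)|^2+N^2>0$. By (3), $N\le2\rho\sigma$, so $\sigma\le2|v(x)|$ when $\rho\le1/4$. By (4),

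$$
b(x+h)\le13\rho\,|v(x)|\,e^{|h|^2/3}\qquad(x\in\mathcal A,\ h\in\mathbb R^d). \tag{11}
$$

By (10) and (11),

$$
\|g(x+Z)-g(x)-v(x)^\top Z\|_2\le N+b(x)\le C\rho|v(x)| .
$$

The quantile coupling minimizes $L^2$ distance. Hence $J(t)=c_{\Phi(t)}(x)/|v(x)|-t$ has norm at most $C\rho$ in $L^2(\phi)$. It is convex by (E), so

$$
2J(t+s)-J(t+2s)\le J(t)\le\tfrac12\{J(t-s)+J(t+s)\}.
$$

Integrating over $s\in[0,1]$ shows that $|J(\pm z)|\le C\rho$.

Where $v\ne0$, define $Y=(G-g(0))/|v|$. For $X\in\mathcal A$, (10) and (11) give $\big|Y(X)-T/|v(X)|\big|\le13\rho$. It is therefore enough to bound

$$
\gamma(\mathcal A\cap\{Y<-z'\})\quad\text{and}\quad\gamma(\mathcal A\cap\{Y>z'\}),\qquad\text{where } z'=z-C\rho\in[z/2,z].
$$

*Step 2: the lower tail.* Let $w$ be a subgradient of $g$ at zero, so that $G(y)\ge g(0)+w^\top y$ for all $y$. If $w=0$, then $Y\ge0$ and the event is empty. Otherwise put $e=w/|w|$.

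Since $0\preceq\nabla^2G\preceq bI$, Taylor's theorem and (11) give

$$
G(x+te)\le G(x)+(t+C\rho)|v(x)|\qquad(x\in\mathcal A,\ 0\le t\le z).
$$

Take $t=z'-C\rho$. If $Y(x)<-z'$, then $G(x+te)<g(0)$, which forces $e^\top x<-t$. This half-space has measure $\Phi(-t)\le\alpha+C\rho$.

*Step 3: curvature away from the passing set.* Let $R(y)=\operatorname{dist}(y,\mathcal A)$. By (I), $\mathbb Ee^{2R(X)^2/5}\le C$. Define $R_0>0$ by $e^{2R_0^2/5}=1/\rho$. Markov's inequality gives $\mathbb P(R>R_0)\le C\rho$.

Suppose $R(y)\le R_0+1$, and let $x$ be a nearest point of $\mathcal A$. Integrating (11) along the segment from $x$ to $y$ gives

$$
|v(y)-v(x)|\le13\rho(R_0+1)e^{(R_0+1)^2/3}|v(x)|\le|v(x)|/2 .
$$

The last inequality holds for small $\rho$, because $1/3<2/5$. Hence $v(y)\ne0$, and

$$
k(y):=b(y)/|v(y)|\le26\rho\,e^{R(y)^2/3}.
$$

For the 1-Lipschitz cutoff $\zeta=\min\{1,(R_0+1-R)_+\}$, we conclude that

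$$
\mathbb E[\zeta k]+\mathbb P(R>R_0)\le C\rho. \tag{12}
$$

*Step 4: the upper tail.* On the support of $\zeta$, put $u=v/|v|$ and $k_1=u^\top(\nabla^2G)u/|v|\in[0,k]$. Differentiation and (10) give

$$
\operatorname{div}u=k-k_1,\qquad u^\top\nabla Y=1-Yk_1,\qquad u^\top x\ge Y-k. \tag{13}
$$

Let $\omega(y)=\Phi(\min\{y,z'\})\,\Phi(-\max\{y,z'\})/\phi(y)$. This positive function solves Stein's equation

$$
\omega'(y)-y\,\omega(y)=\Phi(-z')-\mathbf 1\{y>z'\},
$$

with the left derivative at $z'$. By Mills' ratio, $\omega$, $\omega'$ and $y\,\omega'(y)$ are bounded by $C$.

The vector field $F=\zeta\,\omega(Y)\,u$, extended by zero, is bounded and locally Lipschitz, and its divergence is bounded. Gaussian integration by parts gives $\mathbb E[\operatorname{div}F(X)-X^\top F(X)]=0$. By (13), almost everywhere,

$$
\begin{aligned}
\operatorname{div}F-x^\top F
&=\omega(Y)\,u^\top\nabla\zeta+\zeta\,\omega'(Y)(1-Yk_1)+\zeta\,\omega(Y)(\operatorname{div}u-u^\top x)\\
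&\le\zeta\{\omega'(Y)-Y\omega(Y)\}+C\zeta k+C\,\mathbf 1\{R>R_0\}.
\end{aligned}
$$

Take expectations and use (12):

$$
\mathbb E[\zeta\,\mathbf 1\{Y>z'\}]\le\Phi(-z')+C\rho\le\alpha+C\rho .
$$

Since $\zeta=1$ on $\mathcal A$, the theorem follows. $\square$

*Proof of Corollary 4.2.* Choose sample sizes and populations along which the probability tends to the limit superior. Pass to a subsequence as in Proposition 2.2. The events in Theorem 4.1 are closed conditions on $(T,c_\alpha,c_{1-\alpha},S)$, and they contain the error events. The portmanteau theorem and Theorem 4.1 give the bound. $\square$
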